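# A Tight Membership-Queries Lower Bound for Extracting a Three-Layer ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to extract a ReLU network exactly. Daniely and Granot gave a polynomial-time algorithm for three-layer networks in general position. They assume that the top layers have non-zero partial derivatives, and that the width $n$ of the first layer is at most the input dimension $d$.

We determine the cost of dropping the width assumption. For every $n>d$, extraction requires $\Omega\big(\binom nd\big)$ queries, even if the derivative assumption holds, all weights are randomly perturbed, and the second layer has two neurons. Conversely, $2\binom{n+1}{d}$ queries, plus a fixed polynomial, suffice for rational networks in general position that satisfy the derivative assumption. For $n=d+k$ with $k$ fixed, the complexity is $\Theta(d^k)$ up to the same additive term. We also show that at depth four, exponentially many queries are needed even when no layer is wider than the one before it.

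## 1 Introduction

A model extraction attack queries a black-box network in order to build a copy of it. For two-layer ReLU networks there are provable algorithms (Milli et al., 2019; Chen et al., 2021). Deeper networks have been extracted in practice (Rolnick and Kording, 2020; Carlini et al., 2020; Canales-Martínez et al., 2024).

Daniely and Granot (2023) proved that exact extraction at depth three takes polynomial time under three assumptions. The first is general position, which they justify by a perturbation of size $2^{-d}$ in each weight. The second is that the top layers have non-zero partial derivatives. The third is that $n\le d$. They suggested that similar results should hold with fewer assumptions and at larger depth.

The known negative results do not settle this question. Jagielski et al. (2020) proved an exponential query lower bound, but their networks vanish on almost all of the domain and so violate the derivative assumption. Neurons that rarely change state are a recognized obstacle for particular attacks (Canales-Martínez et al., 2024; Ito et al., 2025). Conditional hardness with perturbed weights is known for learning from random examples (Daniely et al., 2023) and for verification (Soltanalian, 2026). Gegenfurtner et al. (2026) show that equivalence of two given three-layer networks is easy to decide in the generic case with $n\le d$, and coNP-hard in general. We know of no query lower bound under the first two assumptions, and of no matching algorithm for $n>d$. We prove:

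1. An unconditional **lower bound** of $\Omega\big(\binom nd\big)$ queries for all $n>d$.
2. An **algorithm** that matches it up to a constant factor and an additive polynomial, both when $n-d=O(1)$ and when $n-d=\Omega(d)$. In between, the factor is $O(d/(n-d))$.
3. An exponential lower bound at **depth four**, with surjective weight matrices below the top two layers and non-zero partial derivatives.

The number $\binom nd$ counts the vertices of the arrangement of first-layer hyperplanes. For the lower bound, we build one first layer on top of which a single neuron can be made active near any chosen vertex and nowhere else. For the algorithm, we walk along the edges of the arrangement and pay two queries per vertex.

## 2 Results

A query returns the exact value of the network at a point of $\mathbb R^d$. Weights include biases, and $\phi(t)=\max(t,0)$. Every $\mathrm{poly}(\cdot)$ is a polynomial of absolute degree.

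We call parameter vectors $\theta_1,\dots,\theta_K$ of one architecture a *$\sigma$-hard family* if the following holds for every $\xi$ with $\|\xi\|_\infty\le\sigma$. Let $a\in[K]$ be uniform, and let a randomized algorithm make at most $Q$ queries to the network $\theta_a+\xi$. Then its output is within $1/5$ of that network on all of $\mathbb R^d$ with probability at most $(Q+1)/K$.

The algorithm may know the family and $\xi$, run for any time, and output any function. Averaging over $\xi$ gives the same bound for random perturbations. The bound therefore applies under any general position assumption that such a perturbation usually satisfies.

### 2.1 Depth Three Networks

Consider the network

$$
\mathcal N(x)=\sum_{j=1}^m u_j\phi(g_j(x)),\qquad g_j=c_j+\sum_{i=1}^n V_{ji}\phi(\ell_i),\qquad \ell_i(x)=\langle w_i,x\rangle+b_i. \tag{1}
$$

Its top function is $F(y)=\langle u,\phi(Vy+c)\rangle$. Following Daniely and Granot, we say that it has *non-zero partial derivatives* if the derivatives of $F$ in the directions $\pm e_i$ are non-zero at every $y\in\mathbb R^n_+$.

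**Theorem 1.** *For all $n>d\ge1$ there is a $1$-hard family of $K$ networks as in (1), with $m=2$ and rational weights of $\mathrm{poly}(n)$ bits, where*

$$K=\binom nd\ \text{ if } n-d \text{ is odd},\qquad K\ge\frac13\binom nd\ \text{ if } n-d\text{ is even}.$$

*All the perturbed networks have non-zero partial derivatives.*

This covers perturbations of size $2^{-d}$. The weights may be exponentially large, as they may be in the algorithm of Daniely and Granot. A slightly weaker bound holds with polynomially bounded weights.

**Theorem 2.** *For $1\le k\le d$ there is a $1/\mathrm{poly}(d)$-hard family of at least $(1+\lfloor d/k\rfloor)^k$ networks as in (1), with $n=d+k$, $m=2$ and weights bounded by $\mathrm{poly}(d)$. All the perturbed networks have non-zero partial derivatives.*

For the upper bound we take rational weights, and call their total bit length the *size* of the network. The size plays the role of $\log(1/\delta)$ in the bounds of Daniely and Granot. Our general position assumption, *regularity*, is defined in Section 3.5. It fails only on the zero set of a non-zero polynomial.

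**Theorem 3.** *Let $n=d+k$ with $d\ge2$ and $k\ge1$. There is a deterministic algorithm that, given $s$ and query access to a regular network (1) of size at most $s$ with non-zero partial derivatives, reconstructs it using at most*

$$2\binom nd+\min\Big\{2\binom n{d-1},\ 4^k(k+1)^2n^k\Big\}+\mathrm{poly}(s)\ \le\ 2\binom{n+1}d+\mathrm{poly}(s)$$

*queries. Its running time is $\binom nd^{O(1)}s^{O(n/d)}$.*

Reconstruction has the same meaning as in their work. The output is a three-layer network, plus an affine function of its first-layer outputs, that equals $\mathcal N$ everywhere. Ours has $2n$ first-layer neurons and at most $m\lfloor n/(d-1)\rfloor$ second-layer neurons.

By Theorem 1 and Lemma 3 below, once $s$ exceeds a fixed polynomial in $n$, solving this same problem with probability $2/3$ takes at least $\frac16\binom nd-1$ queries. Since $\binom n{d-1}=\frac d{k+1}\binom nd$, the bounds match as claimed in the introduction. In particular, **polynomially many queries suffice if and only if $\min(d,n-d)$ is bounded**. For growing $d$, the assumption $n\le d$ can be relaxed to $n\le d+O(1)$, and no further.

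### 2.2 Depth Four Networks

**Theorem 4.** *For $1\le k\le d/4$ there is a $1/\mathrm{poly}(d)$-hard family of at least $\lfloor d/k\rfloor^k$ depth-four networks on $\mathbb R^d$, with hidden widths $d,4k,2$ and weights bounded by $\mathrm{poly}(d)$. In every perturbed network the first two weight matrices are surjective. Moreover, the output has non-zero partial derivatives both as a function of the first-layer output and as a function of the second-layer output.*

Any unbounded second-layer width thus gives a superpolynomial bound, and $k=\lfloor d/4\rfloor$ gives $\Omega(2^{d/2})$.

### 2.3 Novelty of the Bounds

Hiding one of many disjoint bumps is a standard way to bound membership queries (Angluin, 1988; Jagielski et al., 2020). Here the derivative assumption exposes the first-layer hyperplanes, so all the bumps must be built on one set of hyperplanes. The new geometric fact is that a ReLU layer can put *all* $\binom nd$ vertices of its arrangement in convex position, with no auxiliary neurons. The proof combines Lagrange interpolation with the squared polynomials that show that cyclic polytopes are neighborly (Gale, 1963).

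The algorithm takes its line search, the idea of its first-layer test, and its treatment of signs from Daniely and Granot. Following a neuron across linear regions and merging partial views of it go back to Rolnick and Kording (2020) and Carlini et al. (2020). We add a one-query certificate that an edge contains nothing new, a rule for skipping most unbounded edges, and a way to assemble neurons whose zero sets are disconnected.

## 3 Proofs

### 3.1 Notations and Terminology

We write $\|x\|=\sum_i|x_i|$ and $H_i=\{\ell_i=0\}$. The arrangement $H_1,\dots,H_n$ is *simple* if every $d$ of the hyperplanes meet in exactly one point, a *vertex*, and no $d+1$ of them meet.

For $d\ge2$, every $d-1$ of the hyperplanes then meet in a line. The vertices cut these lines into open *edges*. The $2\binom n{d-1}$ unbounded edges are *rays*. The union of all vertices and edges is the *skeleton*. Any two vertices are joined by a path of bounded edges, since we can exchange the defining hyperplanes one at a time.

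A *cell* is the closure of a component of $\mathbb R^d\setminus\bigcup_iH_i$. Cells are pointed polyhedra, and we use two standard facts about these (Schrijver, 1986). The vertices of a cell are connected by its bounded edges. A cell is the convex hull of its vertices plus the cone generated by the directions of its rays. In particular, an affine function that is non-negative on the vertices and edges of a cell is non-negative on the cell.

### 3.2 Hiding a Neuron

**Lemma 1.** *Let $\ell_1,\dots,\ell_n$ be affine, let $x_1,\dots,x_K\in\Omega\subseteq\mathbb R^d$, and let $\Phi_1,\dots,\Phi_K$ be affine functions of $\phi(\ell_1),\dots,\phi(\ell_n)$. Let $D\ge n$ bound all the coefficients and all $\|x_a\|$. Suppose that the points are at least $1/D$ apart, and that*

$$\Phi_a(x_a)=0,\qquad \Phi_a(x)\ge\|x-x_a\|/D\quad\text{for all }x\in\Omega.$$

*Put $\sigma=1/(44D^5)$. Then the networks*

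$$\mathcal N_a=100D^5\,\phi\Big(1+\sum_i\phi(\ell_i)\Big)+\phi\big(1-8D^2\Phi_a\big)$$

*form a $\sigma$-hard family on the domain $\Omega$, and all the perturbed networks have non-zero partial derivatives.*

*Proof.* Fix $\xi$ and mark perturbed quantities by a tilde. Let $g=1-8D^2\Phi_a$ and $\Delta=\|x-x_a\|$. We have $|\tilde\ell_i-\ell_i|\le\sigma(1+\|x\|)$ and $|\tilde\ell_i|\le2D(1+\|x\|)$. Also $1+\|x\|\le2D(1+\Delta)$. Hence

$$|\tilde g-g|\le\sigma+D(8D^3+2D)\sigma(1+\|x\|)\le22D^5\sigma(1+\Delta)=\tfrac12(1+\Delta).$$

So $\tilde g(x_a)\ge\frac12$. On $\Omega$ we also have $\tilde g\le\frac32-7D\Delta$, which is negative when $\Delta\ge1/(2D)$.

Thus $\tilde{\mathcal N}_a=\mathcal N_0+\beta_a$, where $\mathcal N_0$ does not depend on $a$. At each point of $\Omega$ at most one $\beta_a$ is non-zero, and $\beta_a(x_a)\ge(1-\sigma)/2>2/5$.

Fix the coins of the algorithm and run it on $\mathcal N_0$ for at most $Q$ queries. For all but at most $Q$ values of $a$, the run on $\tilde{\mathcal N}_a$ is identical. The output of this run is within $1/5$ of at most one $\tilde{\mathcal N}_a$, since $\tilde{\mathcal N}_a(x_a)-\tilde{\mathcal N}_{a'}(x_a)>2/5$ for $a'\ne a$. This gives the bound $(Q+1)/K$.

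Finally, the first top neuron is active on all of $\mathbb R^n_+$ and contributes slope at least $49D^5$ in every coordinate. The second contributes at most $18D^3$ in absolute value. ∎

The next lemma produces the functions $\Phi_a$ from linear relations among the $\ell_i$.

**Lemma 2.** *Suppose that $\sum_i\omega_i\ell_i$ is a constant $\lambda$, with all $\omega_i\ge0$. Let $x^*$ be a point such that $\omega_i=0$ whenever $\ell_i(x^*)<0$, and let $Z=\{i:\ell_i(x^*)=0\}$. Then*

$$\Phi=\sum_i\omega_i\phi(\ell_i)+\sum_{i\in Z}\omega_i\phi(\ell_i)-\lambda$$

*vanishes at $x^*$ and satisfies $\Phi\ge\sum_{i\in Z}\omega_i|\ell_i|$ everywhere.*

*Proof.* Since $\phi(t)-t=\phi(-t)$, we have $\Phi=\sum_{i\in Z}\omega_i|\ell_i|+\sum_{i\notin Z}\omega_i\phi(-\ell_i)$. ∎

### 3.3 Lower Bounds at Depth Three – Proof of Theorems 1 and 2

*Proof of Theorem 1.* Let $k=n-d$. For a number $\tau\in\{0,\dots,n\}$ to be chosen later, let $t_1,\dots,t_n$ be the integers $-\tau,\dots,-1,1,\dots,n-\tau$. Identify $x\in\mathbb R^d$ with the polynomial $p_x(t)=1+x_1t+\dots+x_dt^d$. The first layer is

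$$\ell_i(x)=p_x(t_i)\prod_{j\ne i}\frac{t_j}{t_j-t_i}.$$

Let $\omega$ be a polynomial of degree at most $k-1$ with $\omega(0)=1$. Then $\omega p_x$ has degree at most $n-1$, and Lagrange interpolation at $0$ gives

$$\sum_i\omega(t_i)\,\ell_i(x)=1\qquad\text{for all }x. \tag{2}$$

For a $d$-set $Z\subset[n]$, let $x_Z$ correspond to the polynomial $\prod_{j\in Z}(1-t/t_j)$. Then $\ell_i(x_Z)=0$ for $i\in Z$, and

$$\ell_i(x_Z)=\prod_{j\notin Z,\ j\ne i}\frac{t_j}{t_j-t_i}\qquad\text{for }i\notin Z.$$

A factor is negative exactly when $t_j$ lies between $0$ and $t_i$. So, moving away from $0$ in either direction through the nodes outside $Z$, the signs are $+,-,+,\dots$.

Suppose that $k_-$ of these $k$ nodes are negative and $k_+$ are positive. The set $M=\{i:\ell_i(x_Z)<0\}$ then has $\lfloor k_-/2\rfloor+\lfloor k_+/2\rfloor$ elements. Call $Z$ *good* if $k_-$ or $k_+$ is odd. For good $Z$, the polynomial

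$$\omega(t)=\prod_{j\in M}(1-t/t_j)^2$$

has degree at most $k-1$. It vanishes on the nodes of $M$ and is positive on all other nodes. By (2) and Lemma 2, there is a function $\Phi_Z$ with

$$\Phi_Z(x_Z)=0,\qquad\Phi_Z(x)\ge\sum_{i\in Z}\omega(t_i)|\ell_i(x)|=\|B_Z(x-x_Z)\|.$$

Here $B_Z$ is a Vandermonde matrix with rows scaled by non-zero numbers, so it is invertible. All entries of $B_Z$, $B_Z^{-1}$ and the distinct points $x_Z$ have $\mathrm{poly}(n)$ bits. Lemma 1 therefore applies to the good sets, with $\Omega=\mathbb R^d$ and $D=2^{\mathrm{poly}(n)}$.

If $k$ is odd, every $Z$ is good. If $k$ is even, choose $\tau$ and $Z$ uniformly and independently. The position of $0$ and the positions of the $k$ nodes outside $Z$ form a uniform $(k+1)$-subset of $n+1$ places, in which $0$ has uniform rank. So $k_-$ is uniform on $\{0,\dots,k\}$, and it is odd with probability $k/(2k+2)\ge1/3$. Some $\tau$ attains this fraction.

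Finally, multiply $w_i,b_i,V,u$ by $1/\sigma$ and multiply $c$ by $1/\sigma^2$. This multiplies the function by $\sigma^{-3}$. A perturbation of size $1$ in the new weights corresponds to one of size at most $\sigma$ in the old weights, so the new family is $1$-hard. ∎

*Proof of Theorem 2.* Split $[d]$ into $k$ blocks of size at least $\lfloor d/k\rfloor$. For each block $B$ take the affine functions $x_i$ for $i\in B$, and $1-\sum_{i\in B}x_i$. The functions of each block sum to $1$.

Let $x^*$ be a $0/1$ vector with at most one $1$ in each block. At $x^*$, one function in each block equals $1$ and the others vanish. Apply Lemma 2 with all $\omega_i=1$. The differences $\ell_i(x)-\ell_i(x^*)$ sum to zero in each block, so

$$\|x-x^*\|\le\sum_i|\ell_i(x)-\ell_i(x^*)|\le2\sum_{i\in Z}|\ell_i(x)|\le2\Phi(x).$$

Now apply Lemma 1 with $D=2d$. ∎

### 3.4 Lower Bound at Depth Four – Proof of Theorem 4

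We first build three layers on $\Omega=\mathbb R^d_+$. Split $[d]$ into $k$ blocks of size at least $\lfloor d/k\rfloor\ge4$, and let $\mu_{B,q}(z)=\sum_{i\in B}i^qz_i$. Each block $B$ gets four neurons, with inputs

$$\mu_{B,0}-1,\qquad\mu_{B,1},\qquad\mu_{B,2},\qquad1+\mu_{B,3}+\sum_{B'}\mu_{B',1}. \tag{3}$$

The last three are non-negative on $\Omega$. So on $\Omega$, each of $\mu_{B,1},\mu_{B,2},\mu_{B,3}$ is an affine function of the neurons' outputs.

For a choice $a=(a_B)$ of one element from each block, put $z_a=\sum_Be_{a_B}$ and

$$\Phi_a=\sum_B\Big(2\phi(\mu_{B,0}-1)+1-\frac{\mu_{B,1}}{a_B}+\mu_{B,3}-2a_B\mu_{B,2}+a_B^2\mu_{B,1}\Big).$$

The summand for $B$ equals

$$|\mu_{B,0}-1|+\sum_{i\in B}z_i\Big(1-\frac i{a_B}+i(i-a_B)^2\Big).$$

The coefficient of $z_i$ in the last sum is $0$ for $i=a_B$ and at least $1$ otherwise. Hence $\Phi_a(z_a)=0$ and $\Phi_a(z)\ge\|z-z_a\|/2$ on $\Omega$. Lemma 1 applies with $D$ a sufficiently large polynomial in $d$.

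Now prepend the layer $z=\phi(x)$. After perturbation its matrix is still invertible. It therefore maps $\mathbb R^d$ onto $\Omega$, by a map that does not depend on $a$, and the family remains hard.

The second weight matrix is the linear part of (3). Subtracting the rows $\mu_{B',1}$ from the fourth rows makes it block diagonal, with a $4\times4$ Vandermonde submatrix in each block. So it has a right inverse with entries bounded by $\mathrm{poly}(d)$, and it stays surjective under the perturbation when $D$ is large enough.

Lemma 1 handles the derivatives with respect to the second-layer output. For the derivatives with respect to $z$, note that all weights on $z$ in (3) are non-negative. The fourth neuron has all weights at least $1$ and stays active on $\Omega$. So the input of the first top neuron has slope at least $(1-\sigma)^2-2D\sigma\ge\frac12$ in each $z_i$, and this neuron contributes at least $49D^5$. The second top neuron contributes at most $2\cdot D\cdot9D^3\cdot2D=36D^5$ in absolute value. ∎

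### 3.5 General Position Assumption

For $S\subseteq[n]$ and $T\subseteq[m]$, define the affine functions

$$g_{j,S}=c_j+\sum_{i\in S}V_{ji}\ell_i,\qquad A_{S,T}=\sum_{j\in T}u_jg_{j,S}.$$

A list of numbers is *sum-distinct* if no non-trivial combination of them with coefficients in $\{0,\pm1\}$ vanishes. A network (1) with $n>d\ge2$ is *regular* if:

- **(R1)** Its first-layer arrangement is simple.
- **(R2)** The list $(u_jg_j(v))_j$ is sum-distinct for each vertex $v$. So is the list $(u_jV_{ji})_j$ for each $i$.
- **(R3)** No two of the $g_j$ vanish at the same point of an edge.
- **(R4)** All $c_j$ are non-zero. On the axis $\mathbb Re_1$, the functions $\ell_i$ and $g_{j,S}$ with $S\ne\emptyset$ are non-constant and have pairwise distinct zeros. The numbers $A_{S,T}(0)$ with $T\ne\emptyset$ are pairwise distinct.

**Lemma 3.** *The non-regular networks lie in the zero set of a non-zero polynomial of degree $2^{O(n+m)}$. Consequently, perturbing each weight independently by a uniform point of a grid in $[-2^{-d},2^{-d}]$, with a suitable $O(n+m)$ bits of precision, gives a regular network with probability at least $1-2^{-n}$.*

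The proof is in Appendix A.

### 3.6 Reconstruction of Depth Three Networks – Proof of Theorem 3

The algorithm finds the first-layer hyperplanes, then finds all zeros of the $g_j$ on the skeleton, and finally assembles a network. The lemmas of this section are proved in Appendix B.

All points, directions and affine functions below have $\mathrm{poly}(s)$ bits. If such a function is non-zero at such a point, it keeps its sign within distance $2^{-\mathrm{poly}(s)}$. Along such a line, it does not change sign beyond distance $2^{\mathrm{poly}(s)}$. "Small steps" and "far points" refer to these scales.

#### 3.6.1 Extracting the first-layer hyperplanes

**Lemma 4.** *The hyperplanes $H_1,\dots,H_n$ can be found with $\mathrm{poly}(s)$ queries and time.*

We thus know a non-zero multiple $\hat\ell_i$ of each $\ell_i$. Let $E$ be the space of functions with basis $1,x_1,\dots,x_d,|\hat\ell_1|,\dots,|\hat\ell_n|$. It contains every $g_j$.

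For a vertex or edge $f$, let $Z(f)=\{i:f\subseteq H_i\}$. The *star* of $f$ is the union of the cells that contain $f$. On the star, each $|\hat\ell_i|$ with $i\notin Z(f)$ equals $\hat\ell_i$ or $-\hat\ell_i$. Making these substitutions in $h\in E$ gives a function $h^f\in E$ that agrees with $h$ on the star. The map $h\mapsto h^f$ is linear, and it preserves the coefficient of $|\hat\ell_i|$ for $i\in Z(f)$.

If no $g_j$ vanishes at $p\in f$, then near $p$ the network equals

$$G_p=\sum_{j:\,g_j(p)>0}u_jg_j^f.$$

We call $G_p$ the *germ* at $p$. By (R2), every vertex has a germ. A germ is determined by $2d+1$ queries. We query $p$, and small steps in both directions along the axes of a coordinate system that includes the $\hat\ell_i$ with $i\in Z(f)$.

#### 3.6.2 Scanning and predicting an edge

A *crossing* is a point $z$ of an edge $e$ at which some $g_j$ vanishes. By (R3), $j=j(z)$ is unique. The function $g_j$ is affine on $e$ and non-zero at its endpoints, so it changes sign at $z$.

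The germs on the two sides of $z$ differ by $\gamma_z=\pm u_jg_j^e$. The sign $\eta_z$ of $u_j$ is positive exactly when $\mathcal N|_e$ is convex at $z$. The *record* of $z$ is the triple $(z,\pm\gamma_z,\eta_z)$.

**Lemma 5.** *The records of all crossings on a given edge can be found with $\mathrm{poly}(s)$ queries and time.*

We call this *scanning* the edge. To avoid scanning every edge, we reuse the results of earlier scans.

For a crossing $z\in e$ and $i\in Z(e)$, the coefficient of $|\hat\ell_i|$ in $\gamma_z$ is $\pm u_jV_{ji}$ times a positive factor that depends only on $i$. Call its absolute value the *label* of $z$ at $i$. By (R2) the label is non-zero, and two crossings in $H_i$ have the same label at $i$ exactly when they belong to the same neuron.

For each pair $(i,\text{label})$ seen so far, we store the sign $\eta$ and an affine subspace $\mathcal A\subseteq E$. It consists of all $h$ with $h^e=\gamma_z$ for every scanned crossing $z\in e\subseteq H_i$ with this label. Here $\gamma_z$ is signed so that its coefficient of $|\hat\ell_i|$ is positive. The subspace $\mathcal A$ always contains one of $\pm u_jg_j$.

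If $e\subseteq H_i$ and $h\mapsto h^e$ is constant on $\mathcal A$, then we know $\pm u_jg_j^e$. So we know whether neuron $j$ has a crossing on $e$, and if so we know its record. Such a crossing is *predicted*.

Scanning an edge that has an unpredicted crossing creates a new pair or lowers the dimension of some $\mathcal A$. There are at most $nm$ pairs, so this happens at most $nm(n+d+2)$ times. We will scan only such edges. All scans together therefore cost $\mathrm{poly}(s)$ queries.

#### 3.6.3 Walking along the skeleton

Let $e$ be an edge with endpoint $v$. Let $q$ be its other endpoint, or a far point if $e$ is a ray. A neuron that switches on or off between $v$ and $q$ adds $u_j|g_j(q)|$ to the value given by the germ at $v$. Hence

$$\mathcal N(q)=G_v(q)+\sum_{\text{crossings }z\in e}\eta_z|\gamma_z(q)|. \tag{4}$$

> **Algorithm 1: Finding all records**
>
> 1. Compute the germ at one vertex.
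> 2. While some unprocessed edge $e$ has an endpoint $v$ with known germ:
>    - (a) Query $\mathcal N(q)$, unless it is already known.
>    - (b) Test (4) with only the predicted crossings in the sum. If the test fails, scan $e$.
>    - (c) If $q$ is a new vertex, compute $G_q$ with one more query.

The test in (b) fails exactly when $e$ has an unpredicted crossing. Indeed, the discrepancy is a sum $\sum\pm u_jg_j(q)$ over the neurons with unpredicted crossings. Suppose that this sum is non-empty. If $q$ is a vertex, it is non-zero by (R2). If $e$ is a ray, the same signed sum is an affine function along $e$ that is non-zero at $v$. So it is non-zero at the far point $q$.

For (c), sign each $\gamma_z$ to be positive at $q$. The germ on $e$ just before $q$ is then $G_v^e+\sum_z\eta_z\gamma_z$. Let $H_i$ be the hyperplane that contains $q$ but not $e$. The germ $G_q$ differs from the preceding one by a multiple of $\phi(\pm\hat\ell_i)$, with the sign for which this function vanishes on $e$. One query a small step beyond $q$ gives the multiple.

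Algorithm 1 thus finds all records with two queries per vertex, one per ray, and $\mathrm{poly}(s)$ more. This gives the first term of the minimum in Theorem 3.

#### 3.6.4 Skipping most rays

For a ray with direction $r$, let

$$P=\{i:\langle w_i,r\rangle>0\},\qquad M=\{i:\langle w_i,r\rangle<0\}.$$

These sets determine the ray, and $|P|+|M|=k+1$. Call the ray *redundant* if $|P|\ge2$ and some other ray has $M'=M$ and $P'\cap P=\emptyset$. The *test rays* are the non-redundant rays with $|P|\ge2$, together with one ray for each singleton $P$ that occurs.

There are at most $(k+1)^2n^k$ test rays. To see this, fix $p\ge2$ and one of the at most $n^{k+1-p}$ sets $M$ of size $k+1-p$. The corresponding sets $P$ intersect pairwise, so there are at most $pn^{p-1}$ of them. Now sum over $p$ and add the at most $n$ singletons.

Call two crossings *adjacent* if they belong to the same neuron and lie in a common cell.

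**Lemma 6.** *Every connected component of the adjacency graph contains a crossing on a bounded edge or on a test ray.*

The test rays depend on the unknown signs $o_i$ of the ratios $\ell_i/\hat\ell_i$. A short list of candidates is enough.

**Lemma 7.** *From the germ at one vertex we can list at most $4^k$ sign vectors, one of which is $(o_1,\dots,o_n)$.*

Run Algorithm 1 only on the bounded edges and on the test rays of every listed sign vector. Then explore the adjacency graph from the crossings found. The neighbors of a crossing $z\in e$ are the zeros of $\gamma_z$ on the edges in the star of $e$, so we can locate them without queries. If a neighbor is predicted, we have its record. Otherwise we scan its edge.

By Lemma 6 this finds all records. It gives the second term of the minimum, and we use whichever variant has the smaller bound.

#### 3.6.5 Assembling the network

Link two crossings if they lie on a common $H_i$ and have the same label there. Call the connected components *classes*. Each class belongs to one neuron and meets at least $d-1$ hyperplanes. Different classes of the same neuron meet disjoint sets of hyperplanes. So the set $X_j$ of crossings of neuron $j$ is a union of at most $\kappa=\lfloor n/(d-1)\rfloor$ classes, and there are at most $m\kappa$ classes.

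Go over all non-empty unions $X$ of at most $\kappa$ classes. By a graph search, look for a function $\epsilon_X$ from the skeleton minus $X$ to $\{\pm1\}$ that is locally constant and flips at every point of $X$. If there is one, look for $h_X\in E$ such that:

- $\epsilon_Xh_X\ge0$ on the skeleton minus $X$;
- $h_X^e=\pm\gamma_z$ for each $z\in X$ on an edge $e$, with the sign that agrees with $\epsilon_X$ near $z$.

Functions in $E$ are affine on edges, so this is a linear program. Call $X$ *feasible* if it has a solution. Each non-empty $X_j$ is feasible, with solution $\pm u_jg_j$.

Next, solve the linear system

$$\sum_{\text{feasible }X\ni z}\alpha_X=\eta_z/2\qquad\text{for all crossings }z. \tag{5}$$

One solution puts $\alpha_{X_j}=\mathrm{sign}(u_j)/2$ and sets all other variables to $0$. The system has one equation per class, so we can find a solution with at most $m\kappa$ non-zero entries.

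**Lemma 8.** *The function $h_0=\mathcal N-\sum_X\alpha_X|h_X|$ belongs to $E$.*

We can evaluate $h_0$ by querying $\mathcal N$. Computing $h_0^v$ at one vertex $v$ of each hyperplane determines $h_0$, and costs $\mathrm{poly}(s)$ queries. Then

$$\mathcal N=\Big(h_0-\sum_X\alpha_Xh_X\Big)+\sum_X2\alpha_X\,\phi(h_X).$$

Every element of $E$ is an affine function of the $2n$ neurons $\phi(\pm\hat\ell_i)$, so this is the required network. There are at most $(m\kappa+1)^\kappa=s^{O(n/d)}$ sets $X$, and each takes time polynomial in $s$ and $\binom nd$. ∎

## 4 Discussion and Social Impact

General position and non-zero partial derivatives do not by themselves make exact extraction efficient. At depth three, the cost is governed by the number of vertices of the first-layer arrangement. At depth four, even surjective layers leave an exponential cost.

Two gaps remain in Theorem 3. When $n-d$ is unbounded but $o(d)$, the query bounds differ by a factor $O(d/(n-d))$. When $n/d$ is large, assembling the network may take more than polynomial time in the number of queries.

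The lower bounds should not be read as a defense for deployed models. The hard networks are chosen adversarially before they are perturbed, and they differ only near isolated points of the input or of the first-layer output. An attacker may still obtain a copy that is accurate on typical inputs. The bounds do limit black-box auditing, since two generic networks can differ in one neuron and still take exponentially many queries to tell apart.

## A Regular Networks

*Proof of Lemma 3.* We list $2^{O(n+m)}$ non-zero polynomials of degree $O(d)$ whose non-vanishing implies regularity. Their product is the required polynomial, and the second claim follows from the Schwartz–Zippel lemma. Let $W$ be the matrix with rows $w_i$.

For (R1), take the maximal minors of $W$ and of $(W\,|\,b)$.

For (R2), let $v_Z$ be the vertex defined by a $d$-set $Z$. For every $S$ and every non-zero $\varepsilon\in\{0,\pm1\}^m$, take $\det(W_Z)\sum_j\varepsilon_ju_jg_{j,S}(v_Z)$. This is a polynomial by Cramer's rule, and its coefficient of $c_j$ is $\varepsilon_ju_j\det W_Z$. Take also the polynomials $\sum_j\varepsilon_ju_jV_{ji}$.

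For (R3), consider an edge $e$ with endpoint $v$, and let $S$ be the set of first-layer neurons that are positive on it. If $S=\emptyset$, then $g_j=c_j\ne0$ on $e$. Otherwise, let $r$ be the direction of $e$ given by the cofactors of $W_{Z(e)}$, and let $\nu_j=\sum_{i\in S}V_{ji}\langle w_i,r\rangle$. This is a non-zero polynomial, since $S$ is disjoint from $Z(e)$. A common zero of $g_j$ and $g_{j'}$ on $e$ forces

$$g_{j,S}(v)\nu_{j'}-g_{j',S}(v)\nu_j=0.$$

The coefficient of $c_j$ here is $\nu_{j'}$. Take these expressions, with denominators cleared, for all choices of the index sets.

For (R4), take the $c_j$, the slopes on the axis, and the $2\times2$ determinants that express a common zero. The determinant for a pair $\ell_i,\ell_{i'}$ is $b_iw_{i'1}-b_{i'}w_{i1}$. All the others are non-zero when $w_i=e_1$, $b=0$, $c_j=1$ and the $V_{ji}$ are distinct powers of two. Finally, the polynomials

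$$A_{S,T}(0)=\sum_{j\in T}u_jc_j+\sum_{j\in T,\ i\in S}u_jV_{ji}b_i$$

with $T\ne\emptyset$ are distinct, and we take their differences. ∎

## B Proofs of Lemmas

We use the line search of Daniely and Granot. Suppose that a continuous piecewise affine function on an interval has $\mathrm{poly}(s)$ breakpoints of $\mathrm{poly}(s)$ bits, and that different pieces carry different affine functions. Two queries give the affine function on either side of a point. An open interval has no breakpoint exactly when the functions at its two ends agree. Bisect the intervals that fail this test, checking each midpoint. After $\mathrm{poly}(s)$ rounds, each remaining interval holds one breakpoint, which is where its two functions meet. The total cost is $\mathrm{poly}(s)$.

We also use the following observation. If no $g_j$ vanishes at $p$, then some $g_j(p)$ is positive. Otherwise $F$ would vanish near the first-layer output at $p$, contrary to the derivative assumption.

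*Proof of Lemma 4.* Let $\mathcal H$ consist of the $H_i$ and the zero sets of the $g_{j,S}$ with $S\ne\emptyset$. By (R4), these hyperplanes meet the axis $\mathbb Re_1$ transversally and at distinct points.

Near a point outside all of them, $\mathcal N=A_{S,T}$, where $S$ and $T\ne\emptyset$ are the sets of active neurons. By (R4), the restriction of $A_{S,T}$ to the axis determines $(S,T)$. The points with a given activation pattern form a convex set. So different pieces of $\mathcal N$ on the axis carry different affine functions. There are at most $(n+1)(m+1)$ pieces, and the line search finds all the breakpoints.

Each breakpoint lies on exactly one $H\in\mathcal H$. We obtain $H$ as the zero set of the difference of the affine functions of $\mathcal N$ on its two sides. These hyperplanes are the candidates.

Let $p\in H$ lie on no other member of $\mathcal H$. Say that $\mathcal N$ *bends* at $p$ if $t\mapsto\mathcal N(p+te_1)$ has a breakpoint at $0$. Three queries decide this.

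- If $H=H_i$, then no $g_j$ vanishes at $p$. The two sides carry the distinct functions $A_{S,T}$ and $A_{S\cup\{i\},T}$, which agree on $H_i$. So $\mathcal N$ bends at $p$. In particular, every $H_i$ is a candidate.
- If $H=\{g_{j,S}=0\}$, then a bend requires some second-layer input to vanish at $p$. Since $p$ lies on no other member of $\mathcal H$, the active first-layer set at $p$ must then be $S$.

For a candidate $H$, choose a line in $H$ that crosses every member of $\mathcal H$ not parallel to $H$. The direction $\sum_q\Lambda^qr_q$ works, where $r_1,\dots,r_{d-1}$ is a basis of the directions of $H$ and $\Lambda=2^{\mathrm{poly}(s)}$. The far points at the two ends of this line lie on no other member of $\mathcal H$. The line crosses $H_1$ or $H_2$, so these points have different active first-layer sets. Hence $\mathcal N$ bends at both of them exactly when $H$ is a first-layer hyperplane. ∎

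*Proof of Lemma 5.* The breakpoints of $\mathcal N|_e$ are the crossings on $e$. Each $g_j$ changes sign at most once on $e$, so different pieces have different active sets $T$. Extended to an endpoint $v$, their affine functions take the values $\sum_{j\in T}u_jg_j(v)$, which are distinct by (R2). The line search therefore finds the crossings. The germs on the two sides of each crossing give its record. ∎

*Proof of Lemma 6.* For a ray $\rho$ with direction $r$ and $P\ne\emptyset$, put $y(\rho)=\phi(Wr)/\|\phi(Wr)\|$. The slope of $g_j$ along $\rho$ is a positive multiple of $\langle V_j,y(\rho)\rangle$, where $V_j$ is the $j$th row of $V$. If $P=\emptyset$, the slope is zero. The ray lies in the cell $C_P$ on which $\ell_i\ge0$ for $i\in P$ and $\ell_i\le0$ for $i\notin P$.

We claim that if $\rho$ is redundant, then $y(\rho)$ is a convex combination, with positive coefficients, of vectors $y(\cdot)$ of rays of $C_P$ that are not all equal.

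Let $r'$ be the direction of the other ray in the definition, and let $r''=r-\varepsilon r'$ for small $\varepsilon>0$. Then $Wr''$ equals $Wr$ on $P$, is negative on $M\cup P'$, and vanishes elsewhere. So $\phi(Wr'')=\phi(Wr)$. Moreover, $r''$ lies in the relative interior of a face of the recession cone of $C_P$. Hence it is a combination, with positive coefficients, of all the extreme directions of that face, and these are directions of rays of $C_P$.

On the recession cone, $x\mapsto\phi(Wx)$ is the linear map that keeps the coordinates in $P$. The span of our face is cut out by at most $d-2$ of the equations $\langle w_i,x\rangle=0$, all with $i\notin P$. Since $|P|\ge2$, (R1) shows that this linear map has rank at least two on the span. The images of the extreme directions are therefore not all proportional. Dropping zero images and normalizing proves the claim.

Now take a component of the adjacency graph that belongs to neuron $j$ and has no crossing on a bounded edge. On each cell that meets the component, $g_j$ has the same sign at all vertices. This sign is common to all these cells, since cells that share a ray share its endpoint. Replacing $g_j$ by $-g_j$ if needed, assume that it is negative. A ray of such a cell then carries a crossing of the component exactly when $g_j$ has positive slope along it.

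Among the rays of the component, choose $\rho$ for which $(\langle V_j,y\rangle,y_1,\dots,y_n)$ is lexicographically largest. If $\rho$ were redundant, the claim would give a ray of $C_P$ with a larger vector. That ray would have positive slope and so belong to the component, a contradiction.

Hence $\rho$ is a test ray, or $P$ is a singleton. In the second case, the test ray with the same $P$ lies in $C_P$ and has the same $y$, so it belongs to the component. ∎

*Proof of Lemma 7.* Let $v$ be the vertex, let $Z=Z(v)$, and let $T\ne\emptyset$ be the active second-layer set at $v$. Put $\beta_i=\sum_{j\in T}u_jV_{ji}$, which is non-zero by (R2). Then

$$G_v=\text{const}+\sum_{i\in Z}\beta_i\phi(\ell_i)+\sum_{i:\,\ell_i(v)>0}\beta_i\ell_i.$$

For $i\in Z$ we have $\beta_i\phi(\ell_i)=\hat\beta_i(|\hat\ell_i|+o_i\hat\ell_i)$, where $\hat\beta_i\ne0$ is the known coefficient of $|\hat\ell_i|$ in $G_v$. The known gradient of the affine part of $G_v$ is therefore $\sum_{i\in Z}o_i\hat\beta_i\nabla\hat\ell_i$, plus a combination of the $k$ vectors $\nabla\hat\ell_i$ with $i\notin Z$.

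The vectors $\hat\beta_i\nabla\hat\ell_i$ with $i\in Z$ form a basis. So $(o_i)_{i\in Z}$ lies in a known affine subspace of dimension at most $k$. Some set of at most $k$ coordinates parametrizes this subspace, so we can list its at most $2^k$ sign vectors. The signs outside $Z$ contribute another factor $2^k$. ∎

*Proof of Lemma 8.* We first show that $h_0$ is affine on every cell $C$. Let $J$ be the set of neurons with a crossing in $C$, and fix one such crossing $z_j$ for each $j\in J$. For $j\notin J$, the function $g_j$ has constant sign on the vertices and edges of $C$, so $\phi(g_j)$ is affine on $C$. Therefore, on $C$,

$$\mathcal N=\text{affine}+\sum_{j\in J}\tfrac12\eta_{z_j}|u_jg_j|.$$

Let $X$ be feasible. If $X$ misses $C$, then $\epsilon_X$ is constant on the vertices and edges of $C$, so $|h_X|$ is affine on $C$. Otherwise, take $z\in X\cap C$ and let $j=j(z)$. Then $h_X=\pm u_jg_j$ on $C$. This function changes sign along the edge at $z_j$, so $z_j\in X$. No other $z_{j'}$ is in $X$, because $h_X$ vanishes on $X$ while $g_j(z_{j'})\ne0$ by (R3). Hence, on $C$,

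$$\sum_X\alpha_X|h_X|=\text{affine}+\sum_{j\in J}\Big(\sum_{X\ni z_j}\alpha_X\Big)|u_jg_j|.$$

By (5), $h_0$ is affine on $C$.

The rest is a standard balancing argument. Since $h_0$ is continuous, crossing a facet in $H_i$ towards its positive side changes the affine function of $h_0$ by a multiple $a\ell_i$. Exactly two hyperplanes $H_i,H_l$ contain any given face of codimension two. Going around that face gives $(a-a')\ell_i+(b-b')\ell_l=0$, where $a,a'$ and $b,b'$ are the multiples on its four facets. So $a=a'$.

The facets in $H_i$ are connected through such faces, so they all have the same multiple $a_i$. Thus $h_0-\sum_ia_i\phi(\ell_i)$ is affine on $\mathbb R^d$, and $h_0\in E$. ∎
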